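# Bias-Free Limit Results for Connectivity Matrices in Multi-layer Block Models at the Optimal Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing the layers of a multi-layer network requires the distribution of the estimated layer-wise connectivity matrices. For the multi-layer stochastic block model with $n$ nodes, $L$ layers and edge density $\rho$, Su, Guo and Yang proved asymptotic normality when $n\rho\gtrsim\log(L+n)$, after subtracting an unobservable bias that can exceed the standard error. We construct an estimator with the same Gaussian limit and no bias term. Given $n^2\rho\to\infty$, it needs only $Ln\rho\to\infty$, and we prove that no estimator can dispense with this condition. A polynomial-time version needs $L^{1/2}n\rho\to\infty$. The estimator does not recover community labels, so the result extends to degree-corrected, mixed-membership and common-subspace models, with rank-deficient layers allowed. It yields valid confidence regions and chi-square tests for the equality of two layers.

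## 1 Introduction

A multi-layer network records several kinds of relations on one set of nodes, such as trade in different goods among the same countries. The multi-layer stochastic block model (multi-layer SBM) describes such data by a common partition of the nodes and one connectivity matrix per layer. To decide whether two layers differ, one needs a limit distribution that is centered at these matrices.

For a single layer, Bickel et al. (2013) proved asymptotic normality of likelihood estimators when the degree grows faster than $\log n$, and Tang, Cape and Priebe (2022) treated a spectral estimator. For several layers with a common eigenspace (the COSIE model), Arroyo et al. (2021) and Zheng and Tang (2022) obtained noncentered Gaussian limits for the scaled connectivity matrices. They require full-rank layers of at least logarithmic degree.

Our starting point is Theorem 1 of Su, Guo and Yang (2024), which allows rank-deficient layers. It assumes $n\rho\gtrsim\log(L+n)$ and gives asymptotic normality after subtraction of a random bias, bounded by a multiple of
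$$\rho+\{\log(L+n)/L\}^{1/2}.\tag{1}$$
The standard error is at most of order $\rho^{1/2}$. Thus (1) justifies inference only if $\rho\to0$ and $L\rho/\log(L+n)\to\infty$. At logarithmic degree, this calls for more layers than nodes.

Two ways around the bias are known. In an SBM without degree correction, one can recover all labels and then average over blocks. Xie (2024) proves exact recovery for polynomially many full-rank layers when $L^{1/2}n\rho/\log n\to\infty$. Exact recovery is impossible when $Ln\rho=o(\log n)$, and it does not determine the eigenspace when nodes carry continuous parameters. Alternatively, one can estimate the bias. Liu, Xu and Zhang (2026) and Xie and Huang (2026) do so in latent space models. They allow nonlinear links and layer-specific degree effects, which we do not consider, but for binary edges their assumptions describe dense networks.

We make three contributions. First, we construct an estimator for which (1) is replaced by
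$$(nL)^{-1/2}+\rho^{1/2}/n.$$
This is $o(\rho^{1/2})$ whenever $Ln\rho\to\infty$. The result covers a single layer of slowly diverging degree, many layers of vanishing degree, and dense layers. Second, we show that $Ln\rho\to\infty$ is necessary for any estimator to have the resulting centered limit. Third, we extend the limit to models with continuous node parameters and give a consistent covariance estimator.

Section 2 defines the estimator and Section 3 states its properties. Section 4 gives the extension, Section 5 treats inference, and Section 6 concludes. The proofs are in the Appendix.

## 2 Methodology

*Notation.* We write $\|\cdot\|$ for the spectral or Euclidean norm and $s_{\min}$ for the least singular value. We set $\|S\|_\square=\max x^TSx'$, the maximum being over vectors with entries $\pm1$. The vector $\mathrm{vec}(N)$ lists the upper triangle of a symmetric matrix. Limits are taken as $n\to\infty$, with $L$, $\rho$ and all parameters except $K$ allowed to depend on $n$. We write $x_n=\omega(y_n)$ if $y_n/x_n\to0$. Positive constants $c,C$ may change between occurrences.

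### 2.1 Multi-layer SBMs

Let $\Theta\in\{0,1\}^{n\times K}$ be a membership matrix and $\Delta=\Theta^T\Theta$. Let $\rho\in(0,1]$, and let $B_1,\dots,B_L\in[0,1]^{K\times K}$ be symmetric. Put
$$Q_l=\rho\Theta B_l\Theta^T=UM_lU^T,\qquad U=\Theta\Delta^{-1/2},\qquad M_l=\rho\Delta^{1/2}B_l\Delta^{1/2}.$$
We observe symmetric matrices $A_l$ with zero diagonal, whose entries $A_{l,ij}\sim\mathrm{Bernoulli}(Q_{l,ij})$ are independent over $l$ and $i<j$. The targets are the scaled connectivity matrices $M_l$, up to one orthogonal change of basis common to all layers. Write $G_l=A_l-\mathbb EA_l$, and let $u_i^T$ be the $i$th row of $U$.

### 2.2 Estimation of the scaled connectivity matrices

The estimator rests on a simple fact. Multiplying adjacency matrices by matrices built from other edges gives a product whose conditional mean lies in the span of $U$, however inaccurate the multipliers are. The bias then comes from squared edge noise and the missing diagonal, and both can be estimated.

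Assign the nodes independently and uniformly to six cells $J_b',J_b''$, $b=1,2,3$, and put $J_b=J_b'\cup J_b''$. Group indices are read modulo 3. Write $i\to j$ if $i\in J_b$ and $j\in J_{b+1}$ for some $b$. Set
$$e_{kb}=\sum_{i,j\in J_b}A_{k,ij},\qquad \bar e_b=L^{-1}\sum_ke_{kb},\qquad h_{kb}=(e_{kb}+\bar e_b)^{-1}.$$
Undefined ratios, inverses and inverse square roots are set to zero.

**Step 1 (pilot).** For each $b$, compute $V_b\in[-1,1]^{n\times K}$, with zero rows outside $J_b$, in one of two ways.

*Search pilot.* Among matrices $V$ with entries $\pm1$ on the rows in $J_b$ and zeros elsewhere, maximize the least eigenvalue of
$$F_b(V)=\sum_kh_{kb}(V^TA_kV)^2.$$

*Pivoting pilot.* For $j\in J_b''$ let $z_{kj}=(A_{k,ij})_{i\in J_b'}$, and put
$$S_0=\sum_k\sum_{j\in J_b''}\frac{z_{kj}z_{kj}^T-\mathrm{diag}(z_{kj})}{\|z_{kj}\|_1}.$$
For $r=1,\dots,K$, use the Alon–Naor algorithm (Lemma A5) to find sign vectors with $x_r^TS_{r-1}x_r'\ge\alpha\|S_{r-1}\|_\square$, and set
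$$S_r=S_{r-1}-\frac{S_{r-1}x_rx_r^TS_{r-1}}{x_r^TS_{r-1}x_r}.\tag{2}$$
Take $V_b=(x_1,\dots,x_K)$, padded with zero rows.

**Step 2 (eigenspace).** Let $W_{kb}=h_{kb}V_bV_b^TA_kV_b$ and $X_b=\sum_kA_kW_{kb}$. Bring the $X_b$ to a common basis with
$$R_1=I,\qquad R_2=(V_3^TX_2)^{-1}V_3^TX_1,\qquad R_3=(V_2^TX_3)^{-1}V_2^TX_1.$$
Let $X$ agree with $X_{b+1}R_{b+1}$ on the rows in $J_b$, and put $\hat U=X(X^TX)^{-1/2}$.

For $j\in J_b$, let $w_{kj}^T$ be the $j$th row of $W_{kb}$, and let $\hat w_{kj}=(X^TX)^{-1/2}R_b^Tw_{kj}$. The rows of $\hat U$ are then given by $\hat u_i=\sum_k\sum_{j:i\to j}A_{k,ij}\hat w_{kj}$.

**Step 3 (correction).** Put $\tilde M_l=\hat U^TA_l\hat U$, $\tilde Q_l=\hat U\tilde M_l\hat U^T$ and $\hat v_{l,ij}=A_{l,ij}-(\tilde Q_{l,ij})^2$. Define
$$\hat C=\sum_k\sum_{i\to j}\hat v_{k,ij}\hat w_{kj}\hat w_{kj}^T,\qquad \hat D_l=\sum_{i\to j}\hat v_{l,ij}\hat w_{lj}\hat u_j^T.$$
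The estimator is
$$\hat M_l=(I-\hat C)^{-1/2}\big\{\tilde M_l-\hat D_l-\hat D_l^T+\hat U^T\mathrm{diag}(\tilde Q_l)\hat U\big\}(I-\hat C)^{-1/2}.\tag{3}$$

Here $\hat C$ undoes the shrinkage caused by noise in $\hat U$, and $\hat D_l$ accounts for edges used in both $\hat U$ and $A_l$. The last term in braces restores the diagonal. The only input besides the data is $K$. With the pivoting pilot, the running time is polynomial in $n$ and $L$.

**Remark 1.** Several ingredients come from earlier work.

- The plug-in form $\hat U^TA_l\hat U$ is that of Arroyo et al. (2021) and Su, Guo and Yang (2024).
- The matrix $S_0$ is a degree-normalized version of the bias-adjusted sum of squares of Lei and Lin (2023).
- Guédon and Vershynin (2016) used $\|\cdot\|_\square$ to handle sparse block models. Recursion (2) is a pivoted Cholesky step, chosen greedily in the spirit of Frieze and Kannan (1999).
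- Node splitting appears in Chen and Lei (2018).
- Shrinkage corrections for singular vectors appear in Koltchinskii and Xia (2016). Removing own-observation terms from a quadratic form is the idea behind jackknife instrumental variables (Angrist, Imbens and Krueger, 1999).

## 3 Asymptotic properties

The first two assumptions are those of Su, Guo and Yang.

**Assumption 1.** $K$ is fixed, and every community has at least $cn$ nodes.

**Assumption 2.** $\lambda_{\min}(\sum_lB_l^2)\ge cL$.

The next one replaces their condition $n\rho\gtrsim\log(L+n)$, which implies it for either pilot.

**Assumption 3.** $n^2\rho\to\infty$. In addition, $Ln\rho\to\infty$ if the search pilot is used, and $L^{1/2}n\rho\to\infty$ if the pivoting pilot is used.

With $f_{ij}=\mathrm{vec}(u_iu_j^T+u_ju_i^T)$, the covariance matrix of $\mathrm{vec}(U^TG_lU)$ is
$$\Sigma^l=\sum_{i<j}Q_{l,ij}(1-Q_{l,ij})f_{ij}f_{ij}^T.$$
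This is the matrix in their theorem. Denote by $\Sigma^l_{st,st}$ its diagonal entry for position $(s,t)$. Let $Z$ minimize $\|U^T\hat U-Z\|_F$ over orthogonal matrices, and define $E_l$ by
$$Z\hat M_lZ^T=M_l+U^TG_lU+E_l.$$

**Theorem 1.** *Let Assumptions 1–3 hold, and put $r_n=(nL)^{-1/2}+\rho^{1/2}/n$. Then, for any given $l$,*
$$\|E_l\|_F=O_P(r_n),\qquad \frac1L\sum_{k=1}^L\|E_k\|_F^2=O_P(r_n^2).\tag{4}$$

*(a) If $\Sigma^l_{st,st}=\omega(n^{-2}+(nL)^{-1})$, then*
$$(\Sigma^l_{st,st})^{-1/2}(Z\hat M_lZ^T-M_l)_{st}\to_d\mathcal N(0,1).$$

*(b) If $\lambda_{\min}(\Sigma^l)=\omega(n^{-2}+(nL)^{-1})$, then*
$$(\Sigma^l)^{-1/2}\mathrm{vec}(Z\hat M_lZ^T-M_l)\to_d\mathcal N(0,I).$$

**Remark 2.** In this model $\Sigma^l$ is diagonal, with $\Sigma^l_{st,st}\asymp\rho B_{l,st}(1-\rho B_{l,st})$. If these entries are of order $\rho$, the conditions in (a) and (b) follow from Assumption 3. The limit is that of the block averages computed from the true labels.

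**Remark 3.** Wherever the theorem of Su, Guo and Yang applies, $r_n$ is smaller than (1) by a factor of order at least $n^{1/2}$. Our bound is in probability, and we give no tail rate. The second part of (4) shows that $\max_l\|E_l\|_F=o_P(\rho^{1/2})$ when $n\rho\to\infty$ and $L=o(n^2)$.

**Remark 4.** A sharper analysis of their estimator could not give Theorem 1. Take $K=L=1$, $B_1=1$ and $\rho=n^{-1/2}$, and let $D$ be the degree matrix. The degrees have empirical mean $n\rho+o_P(1)$ and empirical variance $(1+o_P(1))n\rho$. Hence
$$\lambda_{\max}(A_1)\ge n^{-1/2}\|A_1\mathbf 1\|=n\rho+\tfrac12+o_P(1).$$
By the Davis–Kahan theorem, the leading eigenvectors of $A_1^2-D$ and $A_1$ make an angle $O_P(1/(n\rho))$. Their estimator therefore exceeds $M_1=n\rho$ by at least $1/2-o_P(1)$, while the standard error tends to zero.

The next result shows that the condition $Ln\rho\to\infty$ cannot be weakened.

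**Theorem 2.** *Let $K=2$, $n^2\rho\to\infty$ and $Ln\rho=O(1)$. For every estimator of $M_1$, possibly randomized, there is a sequence of multi-layer SBMs with these $L$ and $\rho$ such that Assumptions 1 and 2 hold, $\lambda_{\min}(\Sigma^1)\asymp\rho$, and the limit in Theorem 1(b) fails for every choice of random orthogonal matrices $Z$.*

**Remark 5.** The two conditions in Assumption 3 correspond to the statistical and computational thresholds for community detection found by Lei, Zhang and Zhu (2024). Under the low-degree conjecture, they rule out polynomial-time detection when $L\to\infty$ and $L^{1/2}n\rho\le\frac12(\log n)^{-1.4}$. We do not prove a computational lower bound for estimating $M_l$.

## 4 Extension to multi-layer degree-corrected and mixed-membership models

Give node $i$ a degree parameter $\psi_i\in(0,1]$ and a profile $\pi_i\in\mathbb R^K$ with $\|\pi_i\|\le1$. Let $Y$ have rows $\psi_i\pi_i^T$, let $\Psi=Y^TY$, and put
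$$Q_l=\rho YB_lY^T=UM_lU^T,\qquad U=Y\Psi^{-1/2},\qquad M_l=\rho\Psi^{1/2}B_l\Psi^{1/2}.\tag{5}$$
The $B_l$ are now arbitrary symmetric matrices with $\|B_l\|\le C$ such that $Q_l\in[0,1]^{n\times n}$.

Coordinate vectors $\pi_i$ give the multi-layer degree-corrected SBM, and probability vectors give mixed memberships. Taking $\psi_i=1$ and $\pi_i=u_i/\max_j\|u_j\|$ gives the COSIE model with $\max_j\|u_j\|\lesssim n^{-1/2}$ and $\|M_l\|\lesssim n\rho$. The estimator and the definitions of $\Sigma^l$, $Z$ and $E_l$ are unchanged. Define
$$\mu_p=\sum_i\psi_i^p,\qquad d=\rho\mu_1^2/n,\qquad \sigma=\rho^{1/2}\mu_3/\mu_2,\qquad \epsilon=(L\rho\mu_2)^{-1/2}.$$
Here $d$ is the scale of the average degree, and $\sigma$ is the scale of the standard errors.

**Assumption E1.** $K$ is fixed, and there is $c>0$ such that, for all $t>0$,
$$\sum_i\psi_i\min(\psi_i,t)\,\pi_i\pi_i^T\succeq c\sum_i\psi_i\min(\psi_i,t)\,I.$$

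**Assumption E3.** $\rho\mu_3^2\to\infty$. In addition, $Ld\to\infty$ if the search pilot is used, and $L^{1/2}d\to\infty$ if the pivoting pilot is used.

In the degree-corrected SBM, the case $t=1$ of Assumption E1 is the balance condition of Su, Guo and Yang. That case implies all the others when $\mu_1\lesssim\mu_2$, since $t\psi_i^2\le\psi_i\min(\psi_i,t)\le t\psi_i$ for $t\le1$. In general our condition is stronger. It holds under arbitrary heterogeneity if the communities have comparable sizes and the same empirical distribution of degree parameters.

**Theorem 3.** *In model (5), let Assumptions E1, 2 and E3 hold. Then $\epsilon\to0$, $\mu_2\to\infty$, and (4) holds with*
$$r_n=\sigma(\epsilon+\mu_2^{-1}).$$
*Parts (a) and (b) of Theorem 1 hold with $n^{-2}+(nL)^{-1}$ replaced by $\mu_2^{-2}+\sigma^2\epsilon^2$. In particular, they hold whenever $\lambda_{\min}(\Sigma^l)\gtrsim\sigma^2$.*

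## 5 Interval estimation and hypothesis testing

Let $\hat f_{ij}=\mathrm{vec}(\hat u_i\hat u_j^T+\hat u_j\hat u_i^T)$ and $\hat\Sigma^l=\sum_{i<j}\hat v_{l,ij}\hat f_{ij}\hat f_{ij}^T$.

**Corollary 1.** *Under the assumptions of Theorem 3, suppose $\lambda_{\min}(\Sigma^l)\gtrsim\sigma^2$. Then*
$$\big\|(\hat\Sigma^l)^{-1/2}\mathrm{vec}(\hat M_l-Z^TM_lZ)\big\|^2\to_d\chi^2_{K(K+1)/2}.$$
*If also $M_k=M_l$ for a given $k\ne l$, then*
$$\big\|(\hat\Sigma^k+\hat\Sigma^l)^{-1/2}\mathrm{vec}(\hat M_k-\hat M_l)\big\|^2\to_d\chi^2_{K(K+1)/2}.$$

The first limit gives a confidence ellipsoid for $Z^TM_lZ$, and hence confidence sets for the eigenvalues of $M_l$. The second statistic involves no unknown quantity and tests whether two layers have the same population matrix.

## 6 Conclusion

The scaled connectivity matrices can be estimated with the Gaussian limit that would be available if the common eigenspace were known. In the multi-layer SBM with variances of order $\rho$ and $n^2\rho\to\infty$, this is possible exactly when the total degree $Ln\rho$ diverges.

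Three questions remain. The first is whether polynomial time suffices between the two conditions in Assumption 3. The second is whether $K$ may grow. The third concerns the finite-sample cost of node splitting, which we have not studied numerically.

## Appendix

Appendix A.1 contains the technical lemmas, A.2 the main proofs, and A.3 the quoted algorithmic result. We work in model (5) under the assumptions of Theorem 3, except in the proof of Theorem 2. "W.h.p." means with probability tending to one.

### A.1 Technical lemmas

**Scales.** Put
$$m=\rho\mu_1^2,\quad \lambda=\rho\mu_2,\quad \tau=\frac{\mu_3}{\mu_2},\quad \nu=\frac1{L\rho\mu_1\sqrt{\mu_2}},\quad \gamma=\epsilon\sqrt{\frac\tau{\mu_1}},\quad \delta=\lambda\epsilon+\sigma.$$
We have $\mu_1\ge\mu_2\ge\mu_3\to\infty$ and $m\to\infty$. By Cauchy–Schwarz, $\lambda\ge d$ and $\mu_2/\mu_1\le\tau\le1$. Note that $\epsilon^2=1/(L\lambda)$, $\sigma\epsilon=\tau/\sqrt{L\mu_2}$ and $L\lambda\nu=\sqrt{\mu_2}/\mu_1$. Substitution gives, for large $n$,
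$$\begin{gathered}(Lm)^{-1/2}\le\gamma\le\epsilon\to0,\qquad \lambda\gamma^2\le\sigma\epsilon,\qquad \sqrt L\,\lambda\nu\le\sigma\epsilon,\\ \rho\tau\le\sigma\le\delta=o(\lambda),\qquad \delta\le2\sqrt{\mu_2},\qquad L\lambda\nu\delta\le2.\end{gathered}\tag{A1}$$
The eigenvalues of $\Psi$ are of order $\mu_2$. Thus $\|u_i\|\le C\psi_i/\sqrt{\mu_2}$ and $\|M_l\|\le C\lambda$. Also $Q_{l,ij}\le C\rho\psi_i\psi_j$.

**The partition.** Let $d_j=\rho\psi_j\mu_1$, $p(x)=x^2/(1+x)$ and $\Phi=L\sum_jp(d_j)$. Each weight in Assumption E1 is at most $1/\mu_2$ times the sum of the weights. By Chebyshev's inequality, for any given $t$ the assumption therefore holds w.h.p. with its left side restricted to a cell and with a smaller constant. Take $t=\min_i\psi_i$ and $t=1/(\rho\mu_1)$. W.h.p. each of the six cells $J$ satisfies
$$\sum_{i\in J}\psi_i\pi_i\pi_i^T\succeq c\mu_1I,\qquad \sum_{j\in J}p(d_j)\pi_j\pi_j^T\succeq c(\Phi/L)I.\tag{A2}$$
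We fix such a partition from now on.

**Lemma A1.** *For the pivoting pilot, $s_{\min}(Y^TV_b)\ge c\mu_1$ w.h.p.*

*Proof.* Since $p$ is convex, $\Phi/n\ge Lp(d)\ge\frac12\min(Ld,Ld^2)\to\infty$.

*Concentration.* The vectors $z_{kj}$ are independent. Fix one of them, and write $z=z_{kj}$, $q=\mathbb Ez$ and $s=\|z\|_1$. Then $\|q\|_1\le Cd_j$. For sign vectors $x,x'$, let
$$\varphi(z)=x^T\{zz^T-\mathrm{diag}(z)\}x'/s.$$
The numerator is at most $s(s-1)$ in absolute value. It changes by at most $2s$ when a zero of $z$ becomes a one, so $\varphi$ changes by at most 3.

The Doob martingale of $\varphi$ thus has increments $(z_i-q_i)\beta_i$ with predictable $|\beta_i|\le3$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\log\mathbb Ee^{\theta(\varphi-\mathbb E\varphi)}\le9\theta^2\|q\|_1,\qquad|\theta|\le1/3.$$
If $\|q\|_1\le1$, we can do better. Since $|\varphi|\le(s-1)_+$,
$$\mathbb E\varphi^2e^{|\varphi|}\le\mathbb Es(s-1)e^s\le C\|q\|_1^2,$$
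and Taylor's formula bounds the same logarithm by $C\theta^2\|q\|_1^2$. In both cases it is at most $C\theta^2p(d_j)$. Chernoff's bound with $\theta=\sqrt{n/\Phi}$ and a union bound over at most $4^n$ pairs $(x,x')$ give, w.h.p.,
$$\|S_0-\mathbb ES_0\|_\square\le C\sqrt{n\Phi}=o(\Phi).$$

*The mean.* Put $\kappa=\mathbb E(2+s)^{-1}$ and, restoring the indices, $\bar S_0=\sum_{k,j}\kappa_{kj}q_{kj}q_{kj}^T$. For $i\ne i'$, let $s_{ii'}=s-z_i-z_{i'}$. The vector $z$ contributes $q_iq_{i'}\mathbb E(2+s_{ii'})^{-1}$ to $(\mathbb ES_0)_{ii'}$. We have
$$0\le\mathbb E(2+s_{ii'})^{-1}-\kappa\le(q_i+q_{i'})\,\mathbb E(2+s_{ii'})^{-2},$$
$$\sum_{i\ne i'}q_iq_{i'}\mathbb E(2+s_{ii'})^{-2}=\mathbb E\frac{s(s-1)}{s^2}\le\mathbb P(s\ge1),\qquad \kappa\|q\|_1\le\sum_i\mathbb E\frac{z_i}s=\mathbb P(s\ge1).$$
Moreover, $\max_iq_i\le Cd_j/\mu_1$ and $\mathbb P(s\ge1)\le C\min(1,d_j)$. Summing absolute values of entries gives $\|\mathbb ES_0-\bar S_0\|_\square\le C\Phi/\mu_1$ and $\|\bar S_0\|_\square\le C\Phi$. In particular, $\|S_0-\bar S_0\|_\square=o_P(\Phi)$.

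Let $Y_0$ consist of the rows of $Y$ in $J_b'$. Then $\bar S_0=Y_0\Omega Y_0^T$, where
$$\Omega=\rho^2\sum_k\sum_{j\in J_b''}\kappa_{kj}\psi_j^2B_k\pi_j\pi_j^TB_k\succeq c\Phi\mu_1^{-2}I.$$
Here we used Jensen's bound $\kappa_{kj}\ge c/(1+d_j)$, (A2) and Assumption 2. For a unit vector $v$, (A2) also gives
$$\|Y_0v\|_1\ge\sum_{i\in J_b'}\psi_i(\pi_i^Tv)^2\ge c\mu_1.$$
Put $\Lambda=Y_0\Omega^{1/2}$. For every unit vector $v$ we obtain
$$c\Phi\le c'\mu_1^2\|\Omega^{1/2}v\|^2\le\|\Lambda v\|_1^2\le\|\bar S_0\|_\square\le C\Phi.\tag{A3}$$

*Pivoting.* Apply (2) to $\bar S_0$, using the same vectors $x_r$. As long as the pivots are positive, this gives $\bar S_r=\Lambda\Pi_r\Lambda^T$, where $\Pi_r$ projects onto the orthogonal complement of $\Lambda^Tx_1,\dots,\Lambda^Tx_r$. For $r<K$ the range of $\Pi_r$ contains a unit vector, so $\|\bar S_r\|_\square\asymp\Phi$ by (A3).

Suppose that $r\le K$ and $\|S_{r-1}-\bar S_{r-1}\|_\square=o_P(\Phi)$. Then $x_r^T\bar S_{r-1}x_r'\ge c\Phi$ w.h.p. Since $\bar S_{r-1}$ is positive semidefinite, Cauchy–Schwarz gives $x_r^T\bar S_{r-1}x_r\ge c\Phi$.

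The denominators in the two versions of (2) are thus of order $\Phi$ and differ by $o_P(\Phi)$. The vectors $S_{r-1}x_r$ and $\bar S_{r-1}x_r$ have $\ell_1$ norms $O_P(\Phi)$ and $\ell_1$ distance $o_P(\Phi)$. As $\|vv'^T\|_\square=\|v\|_1\|v'\|_1$, it follows that $\|S_r-\bar S_r\|_\square=o_P(\Phi)$.

By induction and the Gram determinant formula, w.h.p.
$$\det(V_b^TY\Omega Y^TV_b)=\prod_{r=1}^Kx_r^T\bar S_{r-1}x_r\ge(c\Phi)^K.$$
By (A3), $\|\Omega\|\le C\Phi/\mu_1^2$, so $|\det(Y^TV_b)|\ge c\mu_1^K$. The claim follows because $\|Y^TV_b\|\le C\mu_1$. ∎

**Lemma A2.** *Let $T_b=\rho\sum_kB_kY^TW_{kb}$. For either pilot, w.h.p. all singular values of $Y^TV_b$ are of order $\mu_1$, and all singular values of $T_b$ are of order $L\rho\mu_1$.*

*Proof.* Each entry of $V_b^TA_kV_b$ is at most $e_{kb}$ in absolute value. Hence, always,
$$\|w_{kj}\|\le K^{3/2},\tag{A4}$$
and the upper bounds follow.

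For the lower bounds we use a union bound over node and layer signs, as do Lei, Zhang and Zhu (2024). For sign vectors $x,x',\eta$, the sum $\sum_k\eta_kx^TG_kx'$ has independent terms bounded by 2 and variance at most $CLm$. There are $2^{2n+L}$ choices of signs. Bernstein's inequality and convexity give, w.h.p.,
$$\sup_{x,x'\in[-1,1]^n}\sum_k|x^T(A_k-Q_k)x'|\le C\{\sqrt{Lm(n+L)}+n+L+L\lambda\}=o(Lm).\tag{A5}$$
The term $L\lambda$ accounts for the diagonal. The last step uses $Ld\to\infty$, $m\to\infty$ and $\lambda/m\le1/\mu_1$.

Let $V^*$ have rows $\pi_i^T$ on $J_b$ and zeros elsewhere. By (A2), $s_{\min}(Y^TV^*)\ge c\mu_1$. Since $Q_k$ has nonnegative entries,
$$Cm\ge\sum_{i,j\in J_b}Q_{k,ij}\ge\|V^{*T}Q_kV^*\|\ge cm\|B_k\|.$$
Assumption 2 and $\|B_k\|\le C$ imply $\sum_k\|B_k\|\ge cL$. By (A5), w.h.p. $\bar e_b\asymp m$, and $e_{kb}\le Cm$ for all but $o(L)$ layers. Hence
$$\max_kh_{kb}\le C/m,\qquad \sum_kh_{kb}B_k^2\succeq c(L/m)I.$$

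Consider any $V\in[-1,1]^{n\times K}$ supported on $J_b$. Put $N=Y^TV/\mu_1$ and
$$F^\circ(V)=\sum_kh_{kb}(V^TQ_kV)^2=m^2\sum_kh_{kb}N^TB_kNN^TB_kN.$$
The preceding bounds give
$$cLm\,s_{\min}(N)^4\le\lambda_{\min}(F^\circ(V))\le CLm\,s_{\min}(N)^2.\tag{A6}$$
Both $h_{kb}V^TA_kV$ and $h_{kb}V^TQ_kV$ are bounded. By (A5), the matrices $F_b(V)$ and $\sum_kh_{kb}(V^TQ_kV)(V^TA_kV)$ therefore differ from $F^\circ(V)$ by $o(Lm)$, uniformly in $V$.

Round the entries of $V^*$ on $J_b$ independently to signs, preserving their means. This changes $Y^TV^*$ by $O(\sqrt{\mu_2})=o(\mu_1)$ in root mean square. So some candidate in the search has $s_{\min}(N)\ge c$, and by (A6) so does the maximizer, with a smaller constant. For the pivoting pilot the same bound is Lemma A1.

Finally, $V_b^TYT_b=\sum_kh_{kb}(V_b^TQ_kV_b)(V_b^TA_kV_b)$ has least singular value at least $cLm$, by (A6). Dividing by $\|V_b^TY\|\le C\mu_1$ completes the proof. ∎

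**Row noise.** Let $\mathcal F$ be generated by the edges inside $J_1$, $J_2$ and $J_3$. The $V_b$ and $w_{kj}$ are $\mathcal F$-measurable. Define
$$\xi_i=\nu\sum_k\sum_{j:i\to j}G_{k,ij}w_{kj},\qquad \zeta_i=\nu^2L\rho\mu_1\psi_i=\frac{\epsilon^2\psi_i}{\mu_1},\qquad a_i=\frac{\psi_i}{\sqrt{\mu_2}}+\frac{\|\xi_i\|}\epsilon.$$
Every edge between groups enters exactly one $\xi_i$. Given $\mathcal F$, the $\xi_i$ are thus independent and centered. By (A4),
$$\mathbb E(\|\xi_i\|^2\mid\mathcal F)\le C\zeta_i,\qquad \mathbb E(\|\xi_i\|^4\mid\mathcal F)\le C(\zeta_i^2+\nu^2\zeta_i).$$
We have $\sum_i\zeta_i=\epsilon^2$, $\sum_i\psi_i\zeta_i\le\epsilon^2\tau$ and $\sum_i\zeta_i^2=\nu^2\le\epsilon^4\tau/\mu_2$. Therefore
$$\mathbb E\sum_ia_i^2\le C,\qquad \mathbb E\sum_i\psi_ia_i^2\le C\tau,\qquad \mathbb E\sum_ia_i^4\le C\tau/\mu_2.\tag{A7}$$
Also put
$$v_{k,ij}=A_{k,ij}-Q_{k,ij}^2=G_{k,ij}^2+2Q_{k,ij}G_{k,ij}\qquad(i\ne j).$$
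Let $C^\circ$ and $D_l^\circ$ be $\hat C$ and $\hat D_l$ with $v$ in place of $\hat v$, and let $H=U^T\hat U$.

**Lemma A3.** *There are $K\times K$ matrices $H_b=H+O_P(\gamma)$ and $\Gamma_b=O_P(1)$ such that, w.h.p.,*
$$\hat u_i=H_b^Tu_i+\Gamma_b^T\xi_i\quad(i\in J_b),\qquad \hat w_{kj}=\nu\Gamma_b^Tw_{kj}\quad(j\in J_{b+1}).\tag{A8}$$
*Moreover, $H=Z+O_P(\epsilon^2)$ and*
$$I-H^TH=C^\circ+O_P(\nu+\gamma^2).\tag{A9}$$
*Uniformly in $i$, $\|\hat u_i\|\le O_P(1)a_i$ and $\|Z\hat u_i-u_i\|\le O_P(\epsilon)a_i$.*

*Proof.* On the rows outside $J_b$, we have $\mathbb E(X_b\mid\mathcal F)=YT_b$ exactly. For $b'\ne b$, the entries of $V_{b'}^TX_b$ have conditional variance at most $CLm$. By Lemma A2,
$$V_{b'}^TX_b=V_{b'}^TY\{I+O_P((Lm)^{-1/2})\}T_b.$$
Hence $T_bR_b=\{I+O_P(\gamma)\}T_1$ and $R_b=O_P(1)$.

Let $U_b$ and $\Xi_b$ have rows $u_i^T$ and $\xi_i^T$ on $J_b$ and zeros elsewhere. Then
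$$\nu X=\sum_b(\nu U_b\Psi^{1/2}T_{b+1}+\Xi_b)R_{b+1}=\nu U\Psi^{1/2}T_1+O_P(\epsilon).$$
The singular values of $\nu\Psi^{1/2}T_1$ are of order one w.h.p., so $\nu^{-1}(X^TX)^{-1/2}=O_P(1)$. Thus (A8) holds with
$$\Gamma_b=\nu^{-1}R_{b+1}(X^TX)^{-1/2},\qquad H_b=\Psi^{1/2}T_{b+1}R_{b+1}(X^TX)^{-1/2},$$
and $H_b-H_{b'}=O_P(\gamma)$.

Next, $\mathbb E\|U_b^T\Xi_b\|_F^2\le C\sum_i\|u_i\|^2\zeta_i\le C\gamma^2$. Since $H=\sum_b(U_b^TU_bH_b+U_b^T\Xi_b\Gamma_b)$ and $\sum_bU_b^TU_b=I$, we obtain $H_b=H+O_P(\gamma)$. Consequently,
$$I-H^TH=(\hat U-UH)^T(\hat U-UH)=\sum_b\Gamma_b^T\Xi_b^T\Xi_b\Gamma_b+O_P(\gamma^2)=O_P(\epsilon^2).$$
The polar decomposition $H=Z(H^TH)^{1/2}$ gives $H=Z+O_P(\epsilon^2)$. The row bounds then follow from (A8).

It remains to compare with $C^\circ$. The difference $\xi_i\xi_i^T-\nu^2\sum_k\sum_{j:i\to j}v_{k,ij}w_{kj}w_{kj}^T$ equals
$$\nu^2\sum_{(k,j)\ne(k',j')}G_{k,ij}G_{k',ij'}w_{kj}w_{k'j'}^T-2\nu^2\sum_{k,j}Q_{k,ij}G_{k,ij}w_{kj}w_{kj}^T,$$
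where $i\to j$ and $i\to j'$. Given $\mathcal F$, these matrices are centered and independent over $i$. Their second moments are at most $C\nu^4(\sum_{k,j}Q_{k,ij})^2\le C\zeta_i^2$. Their sum over $J_b$ is therefore $O_P(\nu)$, which proves (A9). ∎

To treat all layers together, write $N_l=\bar O_P(r)$ if, w.h.p., $\|N_l\|\le r\theta\theta_l$ for all $l$, where $\theta=O_P(1)$ does not depend on $l$ and $\max_l\mathbb E\theta_l^2\le1$. This implies
$$N_l=O_P(r)\text{ for any given }l,\qquad \sum_l\|N_l\|^2=O_P(Lr^2),\qquad \max_l\|N_l\|=O_P(\sqrt L\,r).$$

**Lemma A4.** *We have $U^TG_lU=\bar O_P(\sigma)$ and*
$$\hat U^TG_l\hat U-D_l^\circ-D_l^{\circ T}=H^TU^TG_lUH+\bar O_P(\sigma\epsilon).\tag{A10}$$
*There are also variables $\delta_l=\bar O_P(\delta)$ such that, for all $l,i,j$,*
$$|\tilde Q_{l,ij}-Q_{l,ij}|\le\delta_la_ia_j,\qquad |\tilde Q_{l,ij}^2-Q_{l,ij}^2|\le C(\lambda\delta_l+\delta_l^2)a_i^2a_j^2.\tag{A11}$$

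*Proof.* Insert (A8) in the left side of (A10). Since $\mathbb E\|U_b^TG_lU_{b'}\|_F^2\le C\sigma^2$, the first claim holds, and
$$\sum_{b,b'}H_b^TU_b^TG_lU_{b'}H_{b'}=H^TU^TG_lUH+\bar O_P(\sigma\gamma).$$
There are boundedly many other terms. Up to transposition and $O_P(1)$ matrix factors that do not depend on $l$, they are of two kinds.

*Within a group.* These are $\sum_{i,j\in J_b}G_{l,ij}\xi_iu_j^T$ and $\sum_{i,j\in J_b}G_{l,ij}\xi_i\xi_j^T$. Given $\mathcal F$, the $G_{l,ij}$ here are fixed, and $G_{l,ii}=0$. The conditional second moments are at most
$$C\sum_{i\in J_b}\zeta_i\Big\|\sum_{j\in J_b}G_{l,ij}u_j\Big\|^2\qquad\text{and}\qquad C\sum_{i,j\in J_b}G_{l,ij}^2\zeta_i\zeta_j.$$

*Between groups.* Let $i\in J_b$ and $j\in J_{b+1}$. Subtracting $D_l^\circ$ replaces $G_{l,ij}\xi_i$ by $G_{l,ij}\xi_i^{lj}$, where
$$\xi_i^{lj}=\xi_i-\nu(G_{l,ij}+2Q_{l,ij})w_{lj}$$
does not involve $G_{l,ij}$. The terms are $\sum_{i,j}G_{l,ij}u_i\xi_j^T$ and $\sum_{i,j}G_{l,ij}\xi_i^{lj}z_j^T$, with $z_j=u_j$ or $z_j=\xi_j$.

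Condition on $\mathcal F$ and on the edges between $J_{b+1}$ and $J_{b+2}$. This fixes the $z_j$. The first sum has conditional second moment at most $\sum_{i,j}Q_{l,ij}\|u_i\|^2\|\xi_j\|^2$. The second is a linear combination of single centered edge variables and products of two distinct ones, each product occurring at most twice. Distinct monomials are orthogonal, so its conditional second moment is at most
$$C\sum_{i,j}Q_{l,ij}(\zeta_i+\nu^2Q_{l,ij}^2)\|z_j\|^2\le C\sum_{i,j}Q_{l,ij}\zeta_i\|z_j\|^2.$$

After taking expectations, every term of either kind has second moment at most
$$C\rho\Big(\sum_i\psi_i\zeta_i\Big)\sum_j\psi_j(\|u_j\|^2+\zeta_j)\le C\rho\epsilon^2\tau^2=C\sigma^2\epsilon^2.$$
This proves (A10).

For (A11), first note that $\|D_l^\circ\|\le O_P(1)\,\nu\sum_{i\to j}(A_{l,ij}+Q_{l,ij})a_j$. The same conditioning and (A7) give
$$\mathbb E\Big\{\nu\sum_{i\to j}(A_{l,ij}+Q_{l,ij})a_j\Big\}^2\le C\nu^2(\rho^2\mu_1^2\mu_2+\rho\mu_1\tau)\le C(L^{-2}+\sigma^2).$$
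As $1/L=\lambda\epsilon^2$, we get $D_l^\circ=\bar O_P(\delta)$. Also $\hat U^T\mathrm{diag}(Q_l)\hat U=\bar O_P(\rho\tau)$ by (A7). Together with (A10), this gives
$$\tilde M_l-H^TM_lH=\hat U^TG_l\hat U-\hat U^T\mathrm{diag}(Q_l)\hat U=\bar O_P(\delta).\tag{A12}$$
Hence $Z\tilde M_lZ^T=M_l+\bar O_P(\delta)$. Since $\tilde Q_{l,ij}=\hat u_i^T\tilde M_l\hat u_j$ and $\lambda\epsilon\le\delta$, the row bounds of Lemma A3 give the first inequality in (A11). The second follows from $Q_{l,ij}\le C\lambda a_ia_j$. ∎

### A.2 Main proofs

#### Proof of Theorems 1 and 3

Theorem 1 is the case $\psi_i=1$, $Y=\Theta$ of Theorem 3, so we prove the latter.

We first bound the effect of using $\tilde Q_l$ in the three corrections. By (A1), (A7), (A8) and (A11),
$$\|\hat C-C^\circ\|\le O_P(\nu^2)\sum_k(\lambda\delta_k+\delta_k^2)\Big(\sum_ia_i^2\Big)^2=O_P(\nu^2L\lambda\delta)=O_P(\nu).$$
Cauchy–Schwarz and (A7) give $\sum_ja_j^3=O_P(\mu_2^{-1/2})$. Also $\max_l\delta_l=O_P(\sqrt L\lambda)$. Therefore
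$$\|\hat D_l-D_l^\circ\|\le O_P(\nu)(\lambda\delta_l+\delta_l^2)\sum_ia_i^2\sum_ja_j^3=\bar O_P\big(\sqrt L\lambda\nu\delta\mu_2^{-1/2}\big)=\bar O_P(\sigma\epsilon).$$
For the diagonal,
$$\|\hat U^T\mathrm{diag}(\tilde Q_l-Q_l)\hat U\|\le O_P(1)\,\delta_l\sum_ia_i^4=\bar O_P(\delta\tau/\mu_2),$$
and $\delta\tau/\mu_2=\rho\tau\epsilon+\sigma\tau/\mu_2\le r_n$.

By (A10) and the identity in (A12), the matrix in braces in (3) thus equals
$$H^T(M_l+U^TG_lU)H+\bar O_P(r_n).$$
By (A9) and (A1), $I-\hat C=H^TH+O_P(\sigma\epsilon/\lambda)$. The inverse square root is Lipschitz near $I$, so
$$H(I-\hat C)^{-1/2}=Z+O_P(\sigma\epsilon/\lambda).$$
Since $M_l+U^TG_lU=\bar O_P(\lambda)$, we conclude that $E_l=\bar O_P(r_n)$. This gives (4).

Finally, $\mathrm{vec}(U^TG_lU)=\sum_{i<j}G_{l,ij}f_{ij}$ has independent centered summands of norm at most $C/\mu_2$. Under the variance condition in (a) or (b), the standardized summands tend to zero uniformly. The Lindeberg–Feller theorem then applies, as in Arroyo et al. (2021) and Su, Guo and Yang (2024). As $r_n\le\sigma\epsilon+1/\mu_2$, the same condition makes the standardized $E_l$ negligible. ∎

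#### Proof of Theorem 2

We show that isolated edges cause a fixed fraction of the Fisher information to be lost, whereas the claimed limit would require all of it.

Here $\rho=O(1/n)$ and $m=n^2\rho\to\infty$. Fix a small $\beta>0$ and put $t_n=2\beta/\sqrt m$. For labels $g\in\{\pm1\}^n$ and $t\in[0,t_n]$, let
$$Q_{1,ij}=\tfrac\rho2(1+\tfrac12g_ig_j)(1+tg_ig_j),\qquad Q_{k,ij}=\tfrac\rho2(1+\tfrac12g_ig_j)\quad(k\ge2).$$
If $\bar g=n^{-1}\sum_ig_i$ satisfies $|\bar g|\le n^{-1/3}$, these models meet the conditions of the theorem. Suppose that an estimator $\check M_1$ has the limit in Theorem 1(b) along every such sequence.

*A consequence of the limit.* The trace and determinant of $M_1$ show that
$$\lambda_{\min}(M_1)=\tfrac{n\rho}2\{\tfrac12+t+O(\bar g^2)\}.$$
Here $n\rho\bar g^2=o(\sqrt\rho)$. The eigenvalue gap is of order $n\rho=\omega(\sqrt\rho)$, and the corresponding eigenvector tends to $v=(1,-1)^T/\sqrt2$. The variance of $v^TU^TG_1Uv$ is $(1+o(1))\rho$. By first-order eigenvalue perturbation, the statistic
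$$T=\rho^{-1/2}\{\lambda_{\min}(\check M_1)-n\rho/4\},$$
which does not involve $Z$, tends to $\mathcal N(0,1)$ for $t=0$ and to $\mathcal N(\beta,1)$ for $t=t_n$.

Convergence along every sequence of admissible labels is uniform over them. The same limits therefore hold under the laws $\mathbb P_t$ of the data $A$ obtained by drawing $g$ uniformly from $\{\pm1\}^n$.

*Loss of information.* The score of $(g,A)$ with respect to $t$ is
$$\dot\ell=\sum_{i<j}\frac{g_ig_jG_{1,ij}}{(1+tg_ig_j)(1-Q_{1,ij})}.$$
Let $N=\sum_{i<j}g_ig_jA_{1,ij}$. Uniformly in $t$, we have $\mathbb E\dot\ell^2=(1+o(1))m/4$ and $\mathbb E(\dot\ell-N+\mathbb EN)^2=o(m)$. For the latter, note that $\sum_{i<j}g_ig_jQ_{1,ij}$ has variance $O(n^2\rho^2)=o(m)$. By the missing information identity (Louis, 1982), the Fisher information of $\mathbb P_t$ is
$$\mathcal I(t)=\mathbb E\dot\ell^2-\mathbb E\,\mathrm{Var}(\dot\ell\mid A).$$

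Call an edge of layer 1 isolated if its endpoints have no other edge in any layer. The expected number of isolated edges is at least $cn^2\rho(1-\rho)^{2Ln}\ge cm$. Pair them by a rule depending only on $A$, discarding at most one. This gives disjoint quadruples of nodes. The posterior probability of $g$ is proportional to
$$\prod_{k,\,i<j}(1-Q_{k,ij})\prod_{k,\,i<j:\,A_{k,ij}=1}\frac{Q_{k,ij}}{1-Q_{k,ij}}.$$
The first product depends on $g$ only through $\sum_ig_i$. Flipping one label changes it by a factor $e^{O(Ln\rho)}$, which is bounded above and below. The labels of a quadruple enter the second product through two factors, each of order $\rho$. Hence, given $A$, each quadruple has label sum zero with probability at least $c$.

Condition further on the label sum of every quadruple and on all labels outside the quadruples. The quadruples become independent. Each one with sum zero contributes $2$ or $-2$ to $N$, and both values have probability at least $c$. The law of total variance gives $\mathbb E\,\mathrm{Var}(N\mid A)\ge cm$. Thus, for large $n$,
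$$\sup_{0\le t\le t_n}\mathcal I(t)\le(1-c_0)m/4,$$
where $c_0>0$ does not depend on $\beta$.

*Contradiction.* Integrating the derivative of $\sqrt{\mathbb P_t}$ gives
$$\sum_A\big\{\sqrt{\mathbb P_{t_n}(A)}-\sqrt{\mathbb P_0(A)}\big\}^2\le\frac{t_n^2}4\sup_t\mathcal I(t)\le(1-c_0)\frac{\beta^2}4.$$
Hellinger distance does not increase on passing to a randomized statistic, and it is lower semicontinuous under weak convergence. Applying this to $T$ yields $2(1-e^{-\beta^2/8})\le(1-c_0)\beta^2/4$. This is false for small $\beta$. ∎

#### Proof of Corollary 1

Define the linear map $\mathcal Z$ by $\mathcal Z\,\mathrm{vec}(N)=\mathrm{vec}(ZNZ^T)$, and put $f_{ij}'=\mathcal Z\hat f_{ij}$. By Lemma A3, $\|f'_{ij}\|\le O_P(1)a_ia_j$ and $\|f'_{ij}-f_{ij}\|\le O_P(\epsilon)a_ia_j$ uniformly. Since $v_{l,ij}-Q_{l,ij}(1-Q_{l,ij})=G_{l,ij}$, the matrix $\mathcal Z\hat\Sigma^l\mathcal Z^T-\Sigma^l$ equals
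$$\sum_{i<j}(\hat v_{l,ij}-v_{l,ij})f'_{ij}f_{ij}'^T+\sum_{i<j}v_{l,ij}(f'_{ij}f_{ij}'^T-f_{ij}f_{ij}^T)+\sum_{i<j}G_{l,ij}f_{ij}f_{ij}^T.$$

By (A7) and (A11), the first sum is $O_P(\lambda\delta\tau^2/\mu_2^2)=O_P(\sigma^2\delta/\lambda)=o_P(\sigma^2)$.

For the second, condition on $\mathcal F$ and $A_{l,ij}$. Then $a_i$ and $a_j$ are independent, with second moments at most $C\alpha_i$ and $C\alpha_j$, where
$$\alpha_i=\psi_i^2/\mu_2+\psi_i/\mu_1+\nu^2/\epsilon^2,\qquad \sum_i\psi_i\alpha_i\le3\tau.$$
Thus $\mathbb E\sum_{i<j}|v_{l,ij}|a_i^2a_j^2\le C\sigma^2$, and the second sum is $O_P(\epsilon\sigma^2)$.

The third sum has second moment at most $C\sigma^2/\mu_2^2$. This is $o(\sigma^4)$, because $\sigma^2\mu_2^2=\rho\mu_3^2\to\infty$.

Hence $\mathcal Z\hat\Sigma^l\mathcal Z^T=\Sigma^l+o_P(\sigma^2)$. Both limits now follow from Theorem 3, the independence of $G_k$ and $G_l$, and Slutsky's lemma. ∎

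### A.3 Auxiliary lemmas

**Lemma A5** (Alon and Naor, 2006). *There are an absolute constant $\alpha>0$ and a deterministic polynomial-time algorithm that, given a rational matrix $S$, returns sign vectors $x,x'$ with $x^TSx'\ge\alpha\|S\|_\square$.*
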